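# On the Sequence Dependent Cumulative Cost Problem: Relaxations with a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sequence Dependent Cumulative Cost Problem, each task must be placed within its own interval of positions, and it pays its cost times the total value of the tasks ahead of it. Yunes modeled the problem with *sum* constraints and described the convex hull of each one, but the resulting bound can be arbitrarily far from the optimum. For non-negative values and costs, we give linear relaxations of polynomial size that are always within a constant factor of the optimum: 1323 for minimization and $2^{30}$ for maximization. Both can be rounded in deterministic polynomial time. In particular, total weighted completion time on one machine has a constant-factor approximation when every job has an arbitrary interval of allowed positions. We also show that, unless P = NP, the maximization problem has no polynomial-time approximation scheme, and neither problem has a constant-factor approximation once the intervals are replaced by arbitrary sets.

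## 1 Introduction

The global constraint *sum* adds up the variables of an index set that is itself selected by a variable. Yunes [16] found its convex hull over the non-negative orthant. He applied it to a scheduling problem taken from the testing of new pharmaceutical and agrochemical products [13], which he named the *Sequence Dependent Cumulative Cost Problem* (SDCCP). The purpose of such a relaxation is to give a hybrid solver a bound on the optimum. The analysis in [16] compares the bounds of two models with each other. It leaves open whether any tractable relaxation is always close to the optimum.

We show that such relaxations exist when the data are non-negative. For minimization, it suffices to convexify the index sets of two suitably chosen sum constraints at a time, jointly with the assignment of tasks to positions (Theorem 1). For maximization, the form solved in [16], we use a fractional packing of pieces of schedules (Theorem 2). Neither guarantee depends on the number of tasks, the intervals or the size of the numbers. Theorem 3 shows that, unless P = NP, the factor for maximization cannot approach 1, and that both results fail for arbitrary domains.

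Section 2 defines the problem and reviews earlier work, and Sect. 3 collects three auxiliary results. The two relaxations are developed in Sects. 4 and 5. We prove the lower bounds in Sect. 6 and conclude in Sect. 7.

## 2 The Problem and Its Background

All intervals of positions are intervals of integers in $[1,n]$. For a vector $w$ and a set $S$, we write $w(S)=\sum_{j\in S}w_j$.

**Definition 1.** *Each task $j\in N=\{1,\dots,n\}$ has a rational value $p_j\ge0$, a rational cost $c_j\ge0$ and a window $W_j=[L_j,U_j]$. A schedule gives the tasks distinct positions $q_j\in W_j$. Its objective is*

$$\Phi(q)=\sum_{j\in N}c_jv_j,\qquad v_j=\sum_{i:\,q_i<q_j}p_i .$$

*Min-SDCCP minimizes $\Phi$, and Max-SDCCP maximizes it.*

Numbers are encoded in binary, and OPT denotes the optimal value. We assume that a schedule exists and that $p\neq0$. Let $\pi$ be the smallest positive $p_j$.

Max-SDCCP is model (19)–(22) of [16], in which the value of a test is minus the logarithm of its probability of success. In Min-SDCCP, $v_j$ is the start time of a job of length $p_j$ on one machine. The total weighted completion time is $\Phi+\sum_jc_jp_j$, so an approximation guarantee for $\Phi$ also holds for that objective.

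### 2.1 Earlier Work

Let $p_{(u)}$ be the value of the task in position $u$. The convex hull in [16] gives

$$\sum_{u<L_j}p_{(u)}\le v_j\le\sum_{u<U_j}p_{(u)} .$$

To see how weak this can be, fix a task with value 1 and cost 0 in position $n-1$. Give every other task value 0, cost 1 and window $[1,n]$. Every schedule has $\Phi=1$, but the inequalities only give $0\le\Phi\le n-1$.

Without windows, Smith's rule [15] solves the problem. The exact complexity of scheduling with positional deadlines or fixed positions is studied in [10,12]. The closest approximation result we know is due to Călinescu, Jaehn, Li and Wang [7]. They give a fully polynomial approximation scheme for weighted completion time when one job has a fixed position and all others are free, and they propose the study of several position constraints. We know of no earlier constant-factor guarantee for arbitrary windows, for either objective.

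Our proofs borrow several ideas. We use disjunctive formulations [4] and geometrically spaced thresholds [11]. Inequality (6) is in the spirit of knapsack-cover inequalities [8], and its treatment as a geometric covering problem follows Bansal and Pruhs [5]. Enforcing precedences by shrinking windows is classical (see [6]). Sampling followed by deletion, with demands grouped by size, is familiar from unsplittable flow [9]. Lemma 2 rests on a coloring theorem of Asinowski et al. [3], and Lemma 3 is a weighted form of the argument for their Proposition 6.1.

## 3 Auxiliary Results

A *fractional schedule* is a doubly stochastic matrix $(x_{ju})$ with $x_{ju}=0$ for $u\notin W_j$. We call $x_{ju}$ the *mass* of task $j$ in position $u$. By Birkhoff's theorem, the polytope $\mathcal P$ of fractional schedules is the convex hull of the schedules. The *slack* of an interval $I$ is

$$\delta(I)=|I|-|\{j:W_j\subseteq I\}| .$$

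**Lemma 1.**

*(a) A family of $n$ non-empty windows admits a schedule if and only if every interval $I$ contains at most $|I|$ of them.*

*(b) In every fractional schedule, the tasks with $W_j\not\subseteq I$ have total mass $\delta(I)$ in $I$.*

*(c) If the intervals $I$ and $J$ intersect, then $\delta(I\cap J)+\delta(I\cup J)\le\delta(I)+\delta(J)$.*

*Proof.* Part (a) is Hall's theorem, since a union of windows splits into maximal intervals. Part (b) holds because $I$ carries total mass $|I|$. For (c), each window lies in at least as many of $I\cap J$ and $I\cup J$ as of $I$ and $J$. □

**Lemma 2.** *Consider at most $n$ points $(x_j,y_j)$, with masses $\mu_j\in[0,1]$ and weights $w_j\ge0$. In polynomial time one can find a subset $X$ with $w(X)\le\sum_jw_j\mu_j$ and the following property. For every quadrant $Q=\{j:x_j\le s,\ y_j\le t\}$ and every integer $d\ge1$, if $\mu(Q)\ge4d$ then $|X\cap Q|\ge d$.*

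*Proof.* Theorem 3.1 of [3] states that points inserted one at a time on a line can be colored with $n$ colors so that, at every moment, any $3n-2$ consecutive points include all colors. Its proof is a polynomial-time algorithm.

Make $\lfloor n\mu_j\rfloor$ copies of each $j$. Arrange them on a line in order of $x_j$, keeping the copies of each $j$ together, and insert them in order of $y_j$. Color them, and let $X$ consist of the points with a copy in the color class of least weight. Then $w(X)\le\sum_jw_j\mu_j$.

If $\mu(Q)\ge4d$, then $Q$ has at least $4dn-n$ copies, and at some moment they are consecutive. Scan the points of $Q$ from the left, closing a group as soon as it has at least $3n-2$ copies. Each group has at most $4n-3$ copies, so at least $d$ groups are closed. Each contains a point of $X$. □

Next, consider points in the plane with masses in $(0,1]$, with ties in each coordinate broken by a fixed order. Given $\kappa>0$, we say that $\xi'$ *$\kappa$-blocks* $\xi$ if $\xi'$ is higher than $\xi$, and the points that are higher than $\xi$ and horizontally strictly between $\xi$ and $\xi'$ have total mass less than $\kappa$. A *range* consists of the points in a horizontal interval that lie above a given height.

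**Lemma 3.** *The points that $\kappa$-block a given point have total mass less than $2(\kappa+1)$. If no member of a set $S$ $\kappa$-blocks another, then $|S\cap Q|\le\lceil\mu(Q)/\kappa\rceil$ for every range $Q$ of mass $\mu(Q)$.*

*Proof.* On each side of the given point, the blockers other than the farthest one have total mass less than $\kappa$. This proves the first claim.

Take two horizontally consecutive members of $S\cap Q$. The higher does not block the lower, so $Q$ has mass at least $\kappa$ strictly between them. If $S\cap Q\ne\emptyset$, it follows that $(|S\cap Q|-1)\kappa<\mu(Q)$. □

## 4 A Relaxation for the Minimization Case

### 4.1 The Linear Program

For a schedule $q$ and a position $k$, let $\omega(q,k)=(a,b,\lambda)\in\mathbb R^{3n}$. Here $a$ is the indicator vector of $\{j:q_j<k\}$, $b$ is that of $\{j:q_j>k\}$, and $\lambda$ is the $k$th unit vector. Define

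$$H=\operatorname{conv}\{(\omega(q,k),\omega(q,k')) : q\text{ a schedule},\ k\le k'\}.$$

For fixed $k$ and $k'$, the hull of these vectors is an affine image of $\mathcal P$. Hence $H$ has an extended formulation of size $O(n^4)$, with one scaled copy of $\mathcal P$ for each pair $(k,k')$ [4].

Let $\theta_\sigma=3^\sigma\pi$ for $\sigma=0,\dots,m$, where $m\ge1$ is the least index with $\theta_m>p(N)$. Put $\theta_{-1}=0$. With variables $\omega^\sigma=(a^\sigma,b^\sigma,\lambda^\sigma)$, the relaxation is

$$\mathrm{LP}_{\min}=\min\ \sum_{\sigma=0}^m(\theta_\sigma-\theta_{\sigma-1})\;c\cdot b^\sigma \tag{1}$$

$$(\omega^\sigma,\omega^\tau)\in H,\qquad 0\le\sigma<\tau\le m, \tag{2}$$

$$p\cdot a^\sigma\le\theta_\sigma\ \text{ for all }\sigma,\qquad p\cdot a^0=0,\qquad b^m=0 . \tag{3}$$

Each inequality in (3) bounds a sum constraint whose index set is a prefix of variable length.

**Theorem 1.** *For every instance of Min-SDCCP, the program (1)–(3) has an extended formulation of polynomial size, and $\mathrm{LP}_{\min}\le\mathrm{OPT}$. A schedule with $\Phi\le1323\,\mathrm{LP}_{\min}$ can be found in deterministic polynomial time.*

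The rounding asks the tasks that are almost surely early to precede those that are almost surely late. These requests may conflict with the windows, so we withdraw a cheap set of them.

### 4.2 Rounding

Fix an optimal solution and put $\eta=1/14$. By (2), for any $\sigma\le\tau$ there is a random schedule $q$, with random positions $k_\sigma\le k_\tau$, such that $\omega(q,k_\sigma)$ and $\omega(q,k_\tau)$ have means $\omega^\sigma$ and $\omega^\tau$. This distribution depends on the pair, but $k_\sigma$ always has law $\lambda^\sigma$.

Call $j$ *early at $\sigma$* if $b_j^\sigma<\eta$, and *late at $\sigma$* if $a_j^\sigma<\eta$. As $\sigma$ grows, $a^\sigma$ is non-decreasing and $b^\sigma$ is non-increasing. So the indices at which $j$ is both early and late form an interval. At each such index, $\Pr[q_j=k_\sigma]>1/2$, so these intervals are disjoint for distinct tasks.

The non-empty ones, together with the remaining single indices, partition $\{0,\dots,m\}$ into *runs* $[\sigma_h,\tau_h]$, numbered $h=1,\dots,g$ from the left. Every run satisfies

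$$\Pr[k_{\sigma_h}\ne k_{\tau_h}]<2\eta . \tag{4}$$

Indeed, if $\sigma_h<\tau_h$, some $j$ is early at $\sigma_h$ and late at $\tau_h$. Then $k_{\tau_h}\le q_j\le k_{\sigma_h}$ with probability greater than $1-2\eta$. Define

$$E_h=\{j\text{ early at }\tau_h\},\qquad T_h=\{j\text{ late at }\sigma_h\},$$

$$\ell_h=\max_{j\in E_h}L_j,\qquad r_h=\min_{j\in T_h}U_j ,$$

where an empty maximum is 1 and an empty minimum is $n$. The sets $E_h$ grow with $h$ and the sets $T_h$ shrink, so $\ell_h$ and $r_h$ are non-decreasing.

**Lemma 4.**

*(a) $\Pr[k_{\sigma_h}<\ell_h]<3\eta$ and $\Pr[k_{\tau_h}>r_h]<3\eta$. Moreover, $\ell_h\le r_h$.*

*(b) If $E_h\cap T_{h'}\ne\emptyset$, then $h'\le h$. Moreover, $|E_h\cap T_h|\le1$.*

*Proof.* (a) If $k_{\tau_h}<\ell_h$, then the task that defines $\ell_h$ lies after $k_{\tau_h}$. This has probability less than $\eta$, and (4) gives the first inequality. The second is symmetric. Since $6\eta<1$, the event $\ell_h\le k_{\sigma_h}\le k_{\tau_h}\le r_h$ has positive probability.

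(b) If $h'>h$, a task in $E_h\cap T_{h'}$ would be both early and late at $\tau_h$ and at $\sigma_{h'}$, which lie in different runs. If $i,j\in E_h\cap T_h$, then (4) gives $q_i=q_j=k_{\sigma_h}$ with probability greater than $1-6\eta$. Hence $i=j$. □

Any subsets $E'_h\subseteq E_h$ and $T'_h\subseteq T_h$, for $h=1,\dots,g$, define *reduced windows* $[L'_j,U'_j]$ by

$$L'_j=\max\bigl(\{L_j\}\cup\{\ell_h:j\in T'_h\}\bigr),\qquad U'_j=\min\bigl(\{U_j\}\cup\{r_h:j\in E'_h\}\bigr).$$

By Lemma 4(b),

$$j\in E_h\ \Rightarrow\ L'_j\le\ell_h,\qquad\qquad j\in T_h\ \Rightarrow\ U'_j\ge r_h . \tag{5}$$

Together with $\ell_h\le r_h$, this shows that reduced windows are non-empty.

**Lemma 5.** *If the reduced windows admit a schedule, one can find in polynomial time a schedule in which $i$ precedes $j$ whenever $i\ne j$, $i\in E'_h$ and $j\in T'_h$ for some $h$.*

*Proof.* Let $h_j^E=\min\{h:j\in E_h\}$, which exists because $b^m=0$. Let $h_j^T=\max\{h:j\in T_h\}$, or 0 if there is no such $h$. Put $\rho_j=h_j^E+h_j^T$. For $i$ and $j$ as in the statement, Lemma 4(b) gives

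$$h_i^T\le h_i^E\le h\le h_j^T\le h_j^E$$

and excludes equality throughout. So $\rho_i<\rho_j$.

Maximize $\sum_j\rho_jq_j$ within the reduced windows, which is an assignment problem. If $q_j<q_i$ for such a pair, then $\ell_h\le q_j<q_i\le r_h$. By (5), the two tasks can exchange positions. This increases the sum, a contradiction. □

**Lemma 6.** *In polynomial time one can find sets $X_h\subseteq T_h$ and $Y_h\subseteq E_h$, with $Y_g=\emptyset$, such that*

$$p(N\setminus T_h)+p(X_h)\le14\,p\cdot a^{\sigma_h},\qquad c(N\setminus E_h)+c(Y_h)\le14\,c\cdot b^{\tau_h},$$

*and such that the reduced windows defined by*

$$T'_h=T_h\setminus(X_1\cup\dots\cup X_h),\qquad E'_h=E_h\setminus(Y_h\cup\dots\cup Y_g)$$

*admit a schedule.*

*Proof.* Let $[L_j^0,U_j^0]$ be the reduced windows defined by the full sets $E_h$ and $T_h$. Apply Lemma 2 twice for each $h$:

- to $T_h$, with points $(L_j,U_j^0)$, masses $14a_j^{\sigma_h}$ and weights $p_j$, obtaining $X_h$;
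- to $E_h$, with points $(-U_j,-L_j^0)$, masses $14b_j^{\tau_h}$ and weights $c_j$, obtaining $Y_h$.

Since $b^m=0$, we may take $Y_g=\emptyset$. The two inequalities follow because $14a_j^{\sigma_h}\ge1$ outside $T_h$ and $14b_j^{\tau_h}\ge1$ outside $E_h$.

We check the condition of Lemma 1(a) for $I=[s,t]$. Let $Z=\{j:[L_j^0,U_j^0]\subseteq I\}$ and $d=|Z|-|I|$. Only tasks of $Z$ can have their final window inside $I$. So we may assume $d\ge1$, and must find $d$ tasks of $Z$ whose final window is not inside $I$. Put

$$Z^-=\{j\in Z:L_j<s\},\qquad Z^+=\{j\in Z:U_j>t\}.$$

Let $h$ be the first run with $\ell_h\ge s$, and let $h'$ be the last run with $r_{h'}\le t$. By monotonicity,

$$Z^-=\{j\in T_h:L_j<s,\ U_j^0\le t\},\qquad Z^+=\{j\in E_{h'}:U_j>t,\ L_j^0\ge s\}.$$

Thus both sets are quadrants. If $h$ does not exist, then $Z^-=\emptyset$, and the conditions and terms involving $h$ are omitted below. The same applies to $h'$ and $Z^+$.

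Take the random schedule belonging to the indices $\sigma_h$ and $\tau_{h'}$, in whichever order they occur. By Lemma 4(a), with probability greater than $1-6\eta=8\eta$ we have both $k_{\sigma_h}\ge s$ and $k_{\tau_{h'}}\le t$. Every schedule puts at least $d$ tasks of $Z$ outside $I$. On this event, those to the left of $I$ belong to $Z^-$ and lie before $k_{\sigma_h}$. Those to the right belong to $Z^+$ and lie after $k_{\tau_{h'}}$. Taking expectations,

$$a^{\sigma_h}(Z^-)+b^{\tau_{h'}}(Z^+)\ge8\eta d . \tag{6}$$

Suppose the first term is at least $4\eta d$. Then $|X_h\cap Z^-|\ge d$ by Lemma 2. A task $j$ in this set belongs to no $T'_i$ with $i\ge h$. Since $L_j<s$, and $\ell_i<s$ for $i<h$, it has $L'_j<s$. Otherwise the second term is at least $4\eta d$, and symmetrically $d$ tasks of $Y_{h'}\cap Z^+$ have $U'_j>t$. □

*Proof of Theorem 1.* The size is polynomial because $m$ is polynomial in the length of the input. Given a schedule $q$, let $k_\sigma$ be the last position whose task has $v_j<\theta_\sigma$. The vectors $\omega(q,k_\sigma)$ satisfy (2) and (3), and $b_j^\sigma=1$ exactly when $v_j\ge\theta_\sigma$. Their objective value is therefore at most $\Phi(q)$.

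Now take the schedule provided by Lemmas 6 and 5. For a task $j$, let $h$ be the first run with $j\in E'_h$. It exists because $E'_g=N$. No task of $T'_h$ precedes $j$, so

$$v_j\le p(N\setminus T'_h)\le14\sum_{i\le h}p\cdot a^{\sigma_i}.$$

If $h=1$, then $v_j=0$ by (3). If $h>1$, then $v_j\le21\theta_{\sigma_h}=63\theta_{\tau_{h-1}}$, and the choice of $h$ gives $j\in(N\setminus E_{h-1})\cup Y_{h-1}$. Hence

$$\Phi\le63\cdot14\sum_{h<g}\theta_{\tau_h}\,c\cdot b^{\tau_h}\le1323\,\mathrm{LP}_{\min},$$

where the last step uses $\theta_\sigma\le\frac32(\theta_\sigma-\theta_{\sigma-1})$. □

## 5 A Relaxation for the Maximization Case

### 5.1 The Linear Program

A *segment* is a tuple $\beta=(l,k,r,f^*,e^*,P)$. Here $l\le k<r$ are positions, $f^*$ and $e^*$ are distinct tasks, and $P\in[\pi/4,p(N)]$ is a power of two with an integer exponent. The segment *covers* $[l,r]$. Its *front* is $[l,k]$ and its *back* is $[k+1,r]$.

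Let $\mathcal P_\beta$ be the polytope of fractional schedules such that:

- $f^*$ has mass 1 in the front, and no task with $p_j>p_{f^*}$ has mass there;
- $e^*$ has mass 1 in the back, and no task with $c_j>c_{e^*}$ has mass there;
- $\sum_j\sum_{u=l}^k p_jx_{ju}\ge P$.

Segments with $\mathcal P_\beta=\emptyset$ are discarded. Writing the components of $\beta$ with a subscript, the relaxation is

$$\mathrm{LP}_{\max}=\max\ 12\sum_\beta P_\beta\sum_j\sum_{u=k_\beta+1}^{r_\beta}c_jx_{ju}^\beta \tag{7}$$

$$x\in\mathcal P,\qquad y_\beta\ge0,\qquad x^\beta\in y_\beta\mathcal P_\beta\quad\text{for all }\beta, \tag{8}$$

$$\sum_{\beta\text{ covering }u}x_{ju}^\beta\le x_{ju}\quad\text{for all }j,u . \tag{9}$$

**Theorem 2.** *For every instance of Max-SDCCP, the linear program (7)–(9) has polynomial size, and $\mathrm{LP}_{\max}\ge\mathrm{OPT}$. A schedule with $\Phi\ge2^{-30}\,\mathrm{LP}_{\max}$ can be found in deterministic polynomial time.*

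We prove three lemmas first.

**Lemma 7.** $\mathrm{LP}_{\max}\ge\mathrm{OPT}$.

*Proof.* In an optimal schedule, let $G_0$ consist of the tasks with $v_j=0$. Group the others by $\lfloor\log_2v_j\rfloor$, and list the non-empty groups in order as $G_1,G_2,\dots$. Each group occupies consecutive positions. Put $G_{-1}=\emptyset$.

Let $h\ge1$, and suppose that $2^\sigma\le v_j<2^{\sigma+1}$ on $G_h$. The first task of $G_{h-2}\cup G_{h-1}$ has $v_j<2^{\sigma-1}$, so this set has total value at least $P=2^{\sigma-1}$. Take its positions as a front and those of $G_h$ as a back. Let $f^*$ have the largest value in the front, and $e^*$ the largest cost in the back. The schedule lies in $\mathcal P_\beta$ for this segment, and $G_h$ contributes at most $4P\,c(G_h)$ to $\Phi$.

Segments whose indices $h$ agree modulo 3 cover disjoint intervals. For the best residue, set $y_\beta=1$ and let $x^\beta$ and $x$ be the matrix of the schedule. Set all other variables to zero. This feasible solution has value at least OPT. □

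### 5.2 Rounding

We will pull some tasks to the left and push others to the right. Both moves use up slack, and a slack of 1 cannot be divided between them. The next definitions isolate this difficulty.

An interval is *critical* if it has slack 1 and is neither a prefix nor a suffix of an interval of slack 0. For each task $j$, let

- $\bar L_j$ be the largest $u\in W_j$ such that every critical interval containing $[u,U_j]$ contains $W_j$;
- $\bar U_j$ be the smallest $u\in W_j$ such that every critical interval containing $[L_j,u]$ contains $W_j$.

An ordered pair $(f,e)$ of distinct tasks is *good* if $L_f\le\bar L_e$ or $\bar U_f\le U_e$.

**Lemma 8.** *Let $z\in\mathcal P_\beta$, and let $A_j$ and $B_j$ be the masses of task $j$ in the front and in the back. Then*

$$G:=\sum_{(f,e)\text{ good}}p_fc_eA_fB_e\ \ge\ \tfrac14\,P_\beta\;c\cdot B .$$

*Proof.* Call $(f,e)$ *bad* if $f\ne e$, $A_fB_e>0$ and the pair is not good. A bad pair satisfies

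$$\bar L_e<L_f\le k_\beta<U_e<\bar U_f .$$

By the minimality of $\bar U_f$, some critical interval $I$ contains $L_f$ and ends at $\bar U_f-1$. Let $I_f\subseteq I$ be the shortest interval of slack at most 1 with these two properties. Symmetrically, some critical interval $J$ contains $U_e$ and starts at $\bar L_e+1$. Let $J_e\subseteq J$ be the shortest interval of slack at most 1 with those two properties.

The interval $I_f$ depends only on $f$, and $J_e$ only on $e$. We have $W_f\not\subseteq I_f$ and $W_e\not\subseteq J_e$. Both intervals contain $[L_f,U_e]$, so both hold all the front mass of $f$ and all the back mass of $e$. We claim that

$$W_e\not\subseteq I_f\quad\text{or}\quad W_f\not\subseteq J_e . \tag{10}$$

Otherwise $I$ starts before $J$ and ends before $J$, so $I\cap J=[\bar L_e+1,\bar U_f-1]$. The critical interval $I$ is a prefix of $I\cup J$, and hence $\delta(I\cup J)\ge1$. Lemma 1(c) gives $\delta(I\cap J)\le1$. By minimality, $I_f\subseteq I\cap J$. Then $L_e\notin I_f$, a contradiction.

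Write $p^*=p_{f^*}$ and $c^*=c_{e^*}$. For fixed $f$, consider the bad pairs with $W_e\not\subseteq I_f$. By Lemma 1(b), their masses $B_e$ add up to at most 1. All pairs of this kind therefore contribute at most $c^*\,p\cdot A$ to the product $(p\cdot A)(c\cdot B)$. Symmetrically, the remaining bad pairs contribute at most $p^*\,c\cdot B$. The terms with $f=e$ contribute at most $c^*\,p\cdot A$. Thus

$$(p\cdot A)(c\cdot B)\le G+2c^*\,p\cdot A+p^*\,c\cdot B .$$

By (10) and Lemma 1(b), a bad pair has $A_f+B_e\le1$. So no bad pair has $f=f^*$ or $e=e^*$. As $B_{f^*}=A_{e^*}=0$, we obtain $G\ge p^*\,c\cdot B$ and $G\ge c^*\,p\cdot A$. Hence $(p\cdot A)(c\cdot B)\le4G$, and $p\cdot A\ge P_\beta$ completes the proof. □

Fix an optimal solution of (7)–(9), and keep only the segments with $y_\beta>0$. A *placement* is a triple $\iota=(\beta,j,u)$ such that $\beta$ covers $u$ and the mass $z_\iota=x_{ju}^\beta/y_\beta$ is positive. It is a front or a back placement according to $u$. A *couple* consists of a front placement and a back placement of the same segment, with distinct tasks.

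**Lemma 9.** *Let $\gamma=1/(88\cdot352^2)$, and give each couple a weight $w_{\iota\iota'}\ge0$. In deterministic polynomial time one can find a set $K$ of placements with these properties.*

*(a) Each task has at most one placement in $K$.*

*(b) For every interval $I=[s,t]$, at most $\lceil\delta(I)/3\rceil$ front placements of $K$ have $u\in I$ and $U_j>t$. The same bound holds for the back placements with $u\in I$ and $L_j<s$.*

*(c) The couples contained in $K$ have total weight at least $\gamma\sum_\beta y_\beta\sum_{(\iota,\iota')}z_\iota z_{\iota'}w_{\iota\iota'}$, where the inner sum runs over the couples of $\beta$.*

*Proof.* We describe two random stages and then remove the randomness. Constructions stated for front placements are also applied, in mirror image, to back placements. By (9), for each position $u$ and each task $j$,

$$\sum_{\beta\text{ covering }u}y_\beta\le1,\qquad\sum_{\iota=(\beta,j,u')}y_\beta z_\iota\le1 . \tag{11}$$

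*Classes.* Let $d_\beta(t)$ be the mass of the front placements of $\beta$ with $U_j>t$. A front placement $(\beta,j,u)$ has *class* $i\in\mathbb Z$ if

$$2^{i-1}<d_\beta(U_j-1)\le2^i .$$

Looking at a member with the smallest $U_j$, we see that class $i$ of $\beta$ has mass at most $2^i$. Its *height* is the largest $U_j$ among its members. If the height exceeds $t$, then $2^i<2d_\beta(t)$.

For each $i$, form a planar point set with one point for each segment whose class $i$ is non-empty. This point has horizontal coordinate $k_\beta$, the height just defined, and mass $y_\beta$.

*First stage.* Sample each segment independently with probability $y_\beta/22$. A placement $(\beta,j,u)$ *survives* if $\beta$ is sampled and:

1. no other sampled segment covers $l_\beta$;
2. no sampled segment 1-blocks $\beta$ in the point set of the placement's class;
3. the placements of $j$ in other sampled segments have total mass less than 1.

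Fix a couple of $\beta$, and condition on $\beta$ being sampled. By (11), the first condition fails with probability at most $1/22$. For each of the two placements, the second fails with probability at most $4/22$ by Lemma 3. The third fails with probability at most $1/22$ by (11) and Markov's inequality. The total is $11/22$, so the couple survives with unconditional probability at least $y_\beta/44$.

*Load after the first stage.* We claim that, in every outcome and for every $I=[s,t]$, the surviving front placements with $u\in I$ and $U_j>t$ have mass at most $14\delta(I)$.

By condition 1, segments with surviving placements cover disjoint intervals. At most two of them have a front that meets $I$ without lying in $I$. Each contributes at most $\delta(I)$, by Lemma 1(b).

Let $\mathcal B$ be the set of all segments, sampled or not, whose front lies in $I$. Lemma 1(b), applied to $x^\beta/y_\beta$ and to $x$, gives

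$$d_\beta(t)\le\delta(I)\quad(\beta\in\mathcal B),\qquad\sum_{\beta\in\mathcal B}y_\beta d_\beta(t)\le\delta(I).$$

So only classes with $2^i<2\delta(I)$ contribute from $\mathcal B$. In the point set of class $i$, consider the range with $k_\beta\in I$ and height above $t$. Its segments outside $\mathcal B$ all cover $s$, so by (11) its mass is at most $1+\nu_i$, where

$$\nu_i=\sum\{y_\beta:\beta\in\mathcal B,\ 2^i<2d_\beta(t)\}.$$

By condition 2 and Lemma 3, at most $2+\nu_i$ segments in this range have a surviving front placement of class $i$. Summing geometric series, the contribution of $\mathcal B$ is at most

$$\sum_{i:\,2^i<2\delta(I)}2^i(2+\nu_i)\le8\delta(I)+4\sum_{\beta\in\mathcal B}y_\beta d_\beta(t)\le12\delta(I).$$

This proves the claim.

*Second stage.* Regard each surviving front placement $\iota=(\beta,j,u)$ as a point $(u,U_j)$ of mass $z_\iota$. Draw every surviving placement independently with probability $z_\iota/352$. Put a drawn placement in $K$ if no other placement of its task was drawn, and no placement that 42-blocks it was drawn.

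Property (a) is immediate, and (b) follows from the claim and Lemma 3. By condition 3, the surviving placements of a task have mass at most 2. So the placements that can exclude a given one have mass at most $2\cdot43+2=88$. The two members of a couple cannot exclude each other. Given that both are drawn, both are kept with probability at least $1-176/352=1/2$. Combining the stages, a couple of $\beta$ lies in $K$ with probability at least $\gamma y_\beta z_\iota z_{\iota'}$.

*Derandomization.* The estimates in each stage use only union bounds and Markov's inequality. They bound the indicator of success of a couple from below by an explicit multilinear polynomial, of degree at most three, in the independent choices of that stage. Apply the method of conditional expectations to the weighted sum of these polynomials. Use weights $z_\iota z_{\iota'}w_{\iota\iota'}$ in the first stage and $w_{\iota\iota'}$ in the second. This gives (c). □

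*Proof of Theorem 2.* There are polynomially many segments, and Lemma 7 gives the bound on OPT. Give a couple with front task $f$ and back task $e$ the weight $p_fc_e$ if $(f,e)$ is good, and 0 otherwise. By Lemmas 8 and 9, the couples in $K$ have weight at least $\gamma\,\mathrm{LP}_{\max}/48$.

At least half of this weight satisfies one of the two conditions in the definition of a good pair. The two cases are mirror images, so assume that this condition is $L_f\le\bar L_e$. For each front placement $(\beta,f,u)$ in $K$, replace $W_f$ by $[L_f,u]$. For each back placement $(\beta,e,u)$ in $K$, replace $W_e$ by $[\min(u,\bar L_e),U_e]$.

We check that at most $\delta(I)$ windows newly fall inside any interval $I$. By Lemma 9(b), at most $\lceil\delta(I)/3\rceil$ come from front tasks, and at most as many from back tasks. This suffices unless $\delta(I)=1$, where there are three cases.

- *$I$ is critical.* No window of a back task newly falls inside $I$, by the definition of $\bar L_e$.
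- *$I$ is a prefix of an interval $J$ of slack 0.* A window of a back task that newly falls inside $I$ would also newly fall inside $J$. Lemma 9(b) excludes this.
- *$I$ is a suffix of an interval of slack 0.* The same argument excludes the front tasks.

By Lemma 1(a), the new windows admit a schedule. Solving an assignment problem, choose one that maximizes the sum of the positions of the back tasks minus that of the front tasks.

Consider a couple $(\beta,f,u)$, $(\beta,e,u')$ in $K$ with $L_f\le\bar L_e$. Since $L_f\le u<u'$, the new window of $e$ starts at or after $L_f$. If $e$ preceded $f$, we would have

$$L_f\le q_e<q_f\le u<U_e .$$

Exchanging the two tasks would respect the new windows and improve the assignment. So $f$ precedes $e$. By Lemma 9(a), different couples in $K$ give different pairs of tasks. Therefore

$$\Phi\ge\frac{\gamma}{96}\,\mathrm{LP}_{\max}=\frac{\mathrm{LP}_{\max}}{8448\cdot352^2}\ge2^{-30}\,\mathrm{LP}_{\max}.\qquad\square$$

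## 6 The Limits of Approximation

**Theorem 3.** *Assume P ≠ NP.*

*(a) For some $\varepsilon>0$, Max-SDCCP has no polynomial-time $(1+\varepsilon)$-approximation.*

*(b) If the windows may be arbitrary sets of positions, then Max-SDCCP has no polynomial-time constant-factor approximation, and Min-SDCCP has no polynomial-time $2^n$-approximation.*

*Proof.* Both reductions divide the positions into consecutive numbered *zones*. Let $\mathrm{first}(j)$ and $\mathrm{last}(j)$ be the first and last zones that meet $W_j$, and let $M\ge n^2$. Some tasks are *givers*, with $p_j=M^{\mathrm{first}(j)}$. Some are *takers*, with $c_j=M^{-\mathrm{last}(j)}$. A task may be both. All other values and costs are zero.

If a giver $i$ precedes a taker $j$, then $\mathrm{first}(i)\le\mathrm{last}(j)$. Call the pair a *hit* if equality holds, in which case both tasks lie in that zone. A hit contributes 1 to $\Phi$, and any other pair at most $1/M$. Thus

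$$0\le\Phi-(\text{number of hits})<n^2/M . \tag{12}$$

(a) Let $(V,E)$ be a cubic graph with independence number $\alpha$. Create first a zone $R_v$ of two positions for each vertex, then a zone $R'_v$ of four positions for each vertex, and finally a zone $Z_e$ of two positions for each edge. The tasks are:

- a taker fixed in the second position of each $R_v$;
- a giver fixed in the first position of each $Z_e$;
- for each $v$, a task $g_v$ whose window runs from the start of $R_v$ to the end of $R'_v$;
- for each edge $e$ and endpoint $v$, a task $g_{ve}$ whose window runs from the start of $R'_v$ to the end of $Z_e$;
- $4|V|-|E|$ fillers with window $[1,n]$.

The tasks $g_v$ and $g_{ve}$ are both givers and takers, and the fillers are neither.

Given a schedule, let $S=\{v:g_v\text{ lies in }R_v\}$. The zones $R_v$ contain $|S|$ hits in total. Every other hit involves some $g_{ve}$, either with $g_v$ in $R'_v$ or with the fixed giver in $Z_e$. Hence an edge accounts for at most two hits. If both of its ends are in $S$, it accounts for at most one, because $Z_e$ has a single free position. So there are at most $2|E|+|S|-|E(S)|$ hits, where $E(S)$ is the set of edges inside $S$. From $S$ we can extract an independent set of size at least $|S|-|E(S)|$.

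Conversely, let $S$ be independent. Put $g_v$ in $R_v$ if $v\in S$, and last in $R'_v$ otherwise. For each edge $e=uv$, name its ends so that $v\notin S$. Put $g_{ve}$ in $R'_v$ and $g_{ue}$ in $Z_e$, and complete the schedule with fillers. It has $2|E|+|S|$ hits.

The maximum number of hits is thus $3|V|+\alpha$, which is at most $13\alpha$ because $\alpha\ge|V|/4$. Take $M=n^2$. By (12), a $(1+\varepsilon)$-approximate schedule gives an independent set of size at least $(1-13\varepsilon)\alpha-1$. Maximum independent set in cubic graphs is APX-hard [1], which proves (a).

(b) Consider variables with finite sets of labels, and a list of *marked* pairs of assignments $(x=a,\ y=b)$ with $x\ne y$. We build an instance whose hits count the marked pairs realized by a labeling.

The first and last zones serve as storage. Between them, create a zone of two positions for each marked pair. Its first position belongs to the assignment $x=a$, and its second to $y=b$. For each first position $w$, create a position $w'$ in the last zone and a giver with domain $\{w',w\}$. For each second position $w$, create a position $w'$ in the first zone and a taker with domain $\{w',w\}$.

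Each variable $x$ also has a position $o_x$ in the first zone. If $w_1,\dots,w_r$ are the positions belonging to $x=a$, the *chain* of this assignment is

$$w'_1,\ w_1,\ w'_2,\ w_2,\ \dots,\ w'_r,\ w_r,\ o_x .$$

Add tasks of zero value and cost so that every two consecutive positions of a chain form the domain of exactly one task. Finally, give $x$ a selector task, also of zero value and cost, whose domain consists of the initial positions of its chains. There are as many tasks as positions.

When the selector takes the initial position of a chain, all tasks of that chain are forced forward, and $o_x$ is occupied. This forces all tasks of the other chains of $x$ backward. Hence every schedule arises from a labeling, and every labeling gives a schedule. A middle zone contains a hit exactly when both of its assignments are chosen.

For minimization, take an instance of graph 3-coloring, mark the pairs that give the ends of an edge the same color, and let $M=2^nn^2$. By (12), $\mathrm{OPT}<2^{-n}$ if the graph is 3-colorable, and $\mathrm{OPT}\ge1$ otherwise.

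For maximization, take a system of binary constraints, mark the satisfying pairs of each constraint, and let $M=n^2$. The hits then count the satisfied constraints. For every fixed $\varepsilon>0$, it is NP-hard to distinguish satisfiable systems from those in which at most an $\varepsilon$ fraction of the constraints can be satisfied [2,14]. With (12), this excludes every constant factor. □

## 7 Conclusions

For non-negative data, both forms of the SDCCP have linear relaxations of polynomial size with a constant gap, and both have constant-factor approximation algorithms. Unless P = NP, a constant factor is the best kind of guarantee for maximization, and neither guarantee extends to arbitrary domains. The reductions behind these lower bounds use exponentially large numbers.

The relaxations and their constants are large, and we have not tested them computationally. Smaller versions suitable for a hybrid solver would be useful. We do not know whether Min-SDCCP has a polynomial-time approximation scheme. Values of mixed sign, explicit precedence constraints and the nonlinear expected cost of the full product development problem are not covered by our results.
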